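# Unions of Polytopes and the Number of Variables in Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas's formulation for a union of polytopes, and its extension to unit commitment by Knueven, Ostrowski and Wang, give each polytope its own block of variables. We ask how many variables can be saved if semidefinite constraints are allowed and widths may be overestimated by a factor $\rho$. Consider the convex hull of $M=\lceil n^\mu\rceil$ points in $\mathbb R^n$, where $\mu>1$ is fixed and not an even integer, and let $\rho$ be at most a small power of $n$. We prove that the worst-case number of variables is $M/\rho^{2d}$ up to a factor $n^{o(1)}$, where $d$ is the largest of $1,2,4,6,\ldots$ below $\mu$. The construction has polynomial size, and the lower bound covers every semidefinite relaxation of size $2^{n^{o(1)}}$. Linear relaxations of that size can need $\Omega(M)$ variables throughout this range. For generators with $T$ periods, minimum up time above $T/2$, and arbitrary dispatch polytopes with at most $T$ vertices, the semidefinite worst case is $T^3/\rho^4$ up to a factor $T^{o(1)}$, for $\rho\le T^{1/4-\delta}$ and fixed $\delta>0$.

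## 1 Introduction

Unit commitment models decide when the generators of a power system run and what they produce. The bounds they yield depend on how tightly each generator is described. Knueven et al. (2018), and independently Frangioni and Gentile (2015), found a perfect formulation with a block of variables for every interval in which a generator might be on. The proof of Knueven et al. extends the disjunctive formulation of Balas (1998) and permits an arbitrary polytope of dispatch constraints on each interval. Over $T$ periods it takes order $T^3$ variables, against order $T$ for the usual model. They therefore keep the small model and use the large one only to produce cuts.

We study what lies between these extremes. How many variables does a relaxation of prescribed strength need, if it may use very many constraints, including semidefinite ones? For convex hulls of polynomially many points we find the worst-case answer, up to lower-order factors, over a polynomial range of approximation factors. Exact semidefinite formulations cannot save a power of the dimension unless their size is exponential in a power of the dimension. Approximate ones can, at a rate governed by an integer exponent that we determine. In the worst case, linear relaxations obtain no comparable saving.

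The main result is the semidefinite lower bound. Our polytopes have small linear formulations, so the bound cannot come from extension complexity. We instead approximate the dual certificates of an arbitrary relaxation, to high precision, by squares of low-degree polynomials. Derivatives of these polynomials give a matrix of large rank, and that rank exceeds the number of variables by at most one.

Section 2 reviews earlier work and states the results for point sets. Section 3 gives the construction and applies the results to generators and to constrained Minkowski sums. Section 4 concludes. The lower bounds are proved in Appendix A.

## 2 Formulations with Few Variables

The closest earlier work is that of Conforti et al. (2020). They show that a polynomial-size linear formulation for the hull of two polytopes in $\mathbb R^n$ can need $\Omega(n)$ additional variables, and they give an $\Omega(n/\log n)$ bound for approximations. Their argument counts faces of a polyhedral lift.

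Most other lower bounds concern the size of the constraint system. Litvak et al. (2014) treat linear approximations of random polytopes. Briët et al. (2015) and Averkov et al. (2018) bound semidefinite size by counting, and Lee et al. (2015) do so for explicit polytopes. The hull of $M$ points always has a formulation with $M$ inequalities, so a bound on size alone says nothing in our setting, where the size may far exceed $M$.

Within unit commitment, Pan et al. (2016) exploit the structure of ordinary ramp limits to obtain other extended formulations, and Bacci et al. (2024) add convex costs to the interval formulation. Our concern is the general model with arbitrary dispatch polytopes.

### 2.1 The Interval Formulation

Write $[T]=\{1,\ldots,T\}$, and suppose the generator is off just before and just after the horizon. Let $\mathcal T$ consist of the intervals $[a,b]\subseteq[T]$ with at least $UT$ periods, where $UT$ is the minimum up time. Each has a *dispatch polytope* $D^{[a,b]}\subset\mathbb R^{2T}$ of feasible output and available-power vectors $(p,\bar p)$. Knueven et al. (2018) convexify the generator by

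$$(p,\bar p)\in\sum_{[a,b]\in\mathcal T}\gamma_{[a,b]}D^{[a,b]},\qquad \gamma\in\Gamma, \tag{1}$$

where $\Gamma$ is the convex hull of the feasible packings of intervals. The on, start-up and shut-down vectors $u,v,w$ are linear functions of $\gamma$. We denote the set of feasible schedules $(p,\bar p,u,v,w)$ by $\Pi\subset\mathbb R^{5T}$.

### 2.2 Relaxations

Let $\operatorname{wd}_K(\theta)=\sup_{x\in K}\theta^\top x-\inf_{x\in K}\theta^\top x$. A *semidefinite $\rho$-relaxation* of a polytope $P\subset\mathbb R^n$, with $k$ *variables* and *size* $N$, is a set

$$K=\{\pi(y)\mid y\in\mathbb R^k,\ X(y)\succeq0\} \tag{2}$$

such that $P\subseteq K$ and $\operatorname{wd}_K(\theta)\le\rho\operatorname{wd}_P(\theta)$ for all $\theta$. Here $\pi$ and $X$ are affine, and $X(y)$ is a symmetric matrix of order $N$. The relaxation is *linear* if $X$ is diagonal, and *exact* if $K=P$. The measure of error is that of Conforti et al. (2020).

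Equations can be removed by substitution, and several linear, second-order cone or semidefinite constraints can be combined into one. A linear image of $K$ is a $\rho$-relaxation of the corresponding image of $P$, with the same $k$ and $N$.

### 2.3 The Trade-off

Let $d\in\{1,2,4,6,\ldots\}$, and let $d^+$ be the next number in this list. Constants may depend on $d$, and logarithms are natural unless marked otherwise.

**Theorem 1.** *For every $\rho\ge1$, the convex hull of any $M$ points in $\mathbb R^n$ has a semidefinite $\rho$-relaxation of size $O(M+n^d)$ with $O(M/\rho^{2d}+n^d)$ variables.*

*Proof.* See Section 3.1. □

For the lower bounds, draw $\xi_1,\ldots,\xi_M$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. We consider all polytopes $P$ with

$$\{\xi_1,\ldots,\xi_M\}\subseteq P\subseteq\operatorname{conv}\{\pm\xi_1,\ldots,\pm\xi_M\}. \tag{3}$$

**Theorem 2.** *There is a constant $C=C(d)$ such that, for $C\le n\le M$, the following holds with probability at least $1-1/M$. Suppose a polytope satisfying (3) has a semidefinite $\rho$-relaxation with $k$ variables and size $N$, and put $\Lambda=\log^C(MN)$. If $\rho^{2d}\Lambda\le n$, then*

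$$k+1\ \ge\ \frac1\Lambda\min\left\{\frac{M}{\rho^{2d}},\ \Big(\frac n{\rho^2}\Big)^{d^+}\right\}.$$

*Proof.* See Appendix A.5. □

The next theorem shows that linear constraints cannot reproduce Theorem 1.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $2\le n\le M$, the following holds with probability at least $1-1/M$. If a polytope satisfying (3) has a linear $\rho$-relaxation with $k$ variables and size $N$, and $\rho^2\log^3(MN)\le cn$, then $k+1>M/2$.*

*Proof.* See Appendix A.6. □

**Corollary 1.** *Fix $\mu$ with $d<\mu<d^+$, and fix*

$$0<\delta<\min\left\{\frac1{2d},\ \frac{\mu-d}{2d},\ \frac{d^+-\mu}4\right\}.$$

*Let $M=\lceil n^\mu\rceil$ and $1\le\rho\le n^\delta$. Every convex hull of $M$ points in $\mathbb R^n$ has a semidefinite $\rho$-relaxation of size $O(M)$ with $O(M/\rho^{2d})$ variables. For some such hulls, every $\rho$-relaxation of size $2^{n^{o(1)}}$ has at least $n^{-o(1)}M/\rho^{2d}$ variables, and has $\Omega(M)$ variables if it is linear.*

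*Proof.* For large $n$ we have $n^d\le M/\rho^{2d}\le(n/\rho^2)^{d^+}$. Since $\Lambda=n^{o(1)}$ and $\delta<1/(2d)$, the hypotheses of Theorems 2 and 3 hold. □

Remark 1. For relaxations of polynomial size, the two semidefinite bounds differ only by a power of $\log n$.

## 3 A Semidefinite Relaxation with Shared Variables

The construction replaces a group of points by an ellipsoid, so that the group needs only one multiplier. Doing this after a tensor lift reduces the error. The ingredients are known: the tensor lift follows Barvinok (2003), the moment constraint follows Lasserre (2001), and the matrix inequality is the usual description of the hull of centered ellipsoids. Theorem 2 shows that their combination is nearly optimal in the range of Corollary 1.

### 3.1 The Construction

We prove Theorem 1. Let $P=\operatorname{conv}\{\xi_1,\ldots,\xi_M\}$ for arbitrary points, translated so that $0\in P$. If $\rho<2$, use one multiplier per point. Otherwise put $s=\lfloor(\rho/2)^{2d}\rfloor$ and divide $[M]$ into $\lceil M/s\rceil$ groups $I_j$ of size at most $s$. Define

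$$G_j=\sum_{i\in I_j}\xi_i^{\otimes d}(\xi_i^{\otimes d})^\top.$$

The variables are one multiplier $\lambda_j$ per group and a linear functional $\mathcal L$ on the polynomials in $\zeta\in\mathbb R^n$ of degree at most $d$. Put $x=\mathcal L(\zeta)$ and $z=\mathcal L(\zeta^{\otimes d})$, applying $\mathcal L$ entrywise. Let $K$ be the set of $x$ allowed by

$$\lambda\ge0,\qquad\sum_j\lambda_j=1,\qquad\mathcal L(1)=1, \tag{4a}$$

$$\mathcal L(g^2)\ge0\quad\text{whenever }\deg g\le d/2, \tag{4b}$$

$$\begin{pmatrix}1&z^\top\\ z&\sum_j\lambda_jG_j\end{pmatrix}\succeq0. \tag{4c}$$

Constraint (4b) is one matrix inequality, so the size and the number of variables are as claimed. Taking $\mathcal L$ to be evaluation at $\xi_i$, and $\lambda$ to select the group of $i$, shows that $P\subseteq K$.

Now take a feasible point and a direction $\theta$, and put $t_0=\theta^\top x$. For even $d$, the univariate polynomial $t^d-t_0^d-d\,t_0^{d-1}(t-t_0)$ is nonnegative and hence a sum of squares. Substituting $t=\theta^\top\zeta$ and using (4b) gives $|t_0|^d\le|\langle\theta^{\otimes d},z\rangle|$. For $d=1$ this is an identity. By (4c),

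$$t_0^{2d}\le\sum_j\lambda_j\sum_{i\in I_j}(\theta^\top\xi_i)^{2d}\le s\operatorname{wd}_P(\theta)^{2d}.$$

Thus $\operatorname{wd}_K\le2s^{1/(2d)}\operatorname{wd}_P\le\rho\operatorname{wd}_P$. □

### 3.2 From Point Sets to Generators

**Theorem 4.** *Consider generators with $UT>T/2$ whose dispatch polytopes have at most $T$ vertices each, and fix $\delta>0$.*

*(i) For every $\rho\ge1$, $\operatorname{conv}(\Pi)$ has a semidefinite $\rho$-relaxation of size $O(T^3)$ with $O(T^3/\rho^4+T^2)$ variables.*

*(ii) There are such generators, with simplices as dispatch polytopes, for which the following bounds hold for relaxations of size $2^{T^{o(1)}}$. A semidefinite $\rho$-relaxation with $\rho\le T^{1/4-\delta}$ has at least $T^{3-o(1)}/\rho^4$ variables. A linear $\rho$-relaxation with $\rho\le T^{1/2-\delta}$ has $\Omega(T^3)$ variables.*

*Proof.* A schedule uses at most one interval, so $\operatorname{conv}(\Pi)$ is the hull of at most $T^3+1$ points. Theorem 1 with $d=2$ gives (i).

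For (ii), put $UT=\lfloor T/2\rfloor+1$, $s=\lfloor T/4\rfloor$, $n=2s$ and $M=s^3$. Regard the random points $\xi_i$ as vectors supported on the periods $J=\{s+1,\ldots,3s\}$. Assign $s$ of them to each of the $s^2$ intervals with $a\le s$ and $3s<b\le4s$.

Fix $p_0>\eta>0$. For each of these intervals, let $D^{[a,b]}$ be the hull of the points

$$p=\bar p=p_0\mathbf 1_{[a,b]}+\eta\,\xi_i$$

over its assigned $\xi_i$. Every other dispatch polytope is the single point $p=\bar p=p_0\mathbf 1_{[a,b]}$.

A subspace of dimension $j$ contains at most $2^j$ sign vectors. Hence all groups are linearly independent with probability at least $1-s^32^{-s}$, and the dispatch polytopes are then simplices.

The linear map $(p,\bar p,u,v,w)\mapsto\eta^{-1}(p_t-p_0u_t)_{t\in J}$ sends $\operatorname{conv}(\Pi)$ onto $\operatorname{conv}\{0,\xi_1,\ldots,\xi_M\}$, which satisfies (3). Apply Theorem 3, and Theorem 2 with $d=2$. In the latter, $n^4/\rho^8\ge M/\rho^4$ because $\rho^4\le n$. □

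Remark 2. Suppose the ramp rates are positive, and $p_0$ is strictly above the minimum output and strictly below the start-up, shut-down and capacity limits. For small $\eta$, the schedules above then obey all the ordinary operating limits.

### 3.3 Constrained Minkowski Sums

Knueven et al. (2018) derive (1) from a formulation of $S=\bigcup_{\gamma\in\Gamma}\sum_{j=1}^m\gamma_jP^j$ that copies the variables once per summand. For exact formulations, this is nearly necessary for every nondegenerate polytope $\Gamma$.

**Corollary 2.** *Let $3\le m\le n^{O(1)}$, and let $\Gamma\subset\mathbb R^m_+$ be a polytope containing a strictly positive point $\hat\gamma$. There are simplices $P^1,\ldots,P^m\subset\mathbb R^{n+1}$ such that every exact semidefinite formulation of $S$ of size $2^{n^{o(1)}}$ has at least $mn^{1-o(1)}$ variables.*

*Proof.* Take $m$ groups of $\lfloor n/2\rfloor$ random points. Let $P^j$ be the hull of the origin and the points $(1,\xi_i)$ of group $j$. As above, these are simplices with high probability.

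Every point of $S$ is a nonnegative combination of the vectors $(1,\xi_i)$. Conversely, each such combination of total weight $\eta=\min_j\hat\gamma_j$ lies in $\sum_j\hat\gamma_jP^j$. Fixing the first coordinate at $\eta$ therefore gives an exact formulation of $\eta\operatorname{conv}\{\xi_i\}$. Apply Theorem 2 with $\rho=1$ and a fixed $d$ for which $n^d\ge M$. □

### 3.4 Reflections

The lower bounds are worst-case statements about arbitrary dispatch polytopes. They do not apply to a generator described only by ordinary ramp limits. They also concern one relaxation that must serve every objective, so they place no restriction on cuts generated for a particular objective. In this sense they support the decision of Knueven et al. (2018) to use (1) for separation. We make no claim about the computational performance of (4).

## 4 Conclusion

In the range of Corollary 1, a semidefinite relaxation can divide the number of variables by order $\rho^{2d}$, and in the worst case by essentially no more. For the generators of Theorem 4 the exponent is four. We have not determined the trade-off for larger $\rho$. Nor have we decided whether exact semidefinite formulations of polynomial size can always save a constant or polylogarithmic factor.

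## A Lower Bounds on the Number of Variables

Throughout, $\theta$ is a standard Gaussian vector in $\mathbb R^n$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ for the operator and trace norms, and $\|g\|_q=(\mathbb E|g|^q)^{1/q}$.

We use hypercontractivity in the following form (O'Donnell 2014, Chapters 9 and 11). If $g$ is a real polynomial of degree at most $m$ in independent standard Gaussians, or in independent uniform signs, then

$$\|g\|_q\le(q-1)^{m/2}\|g\|_2\qquad(q\ge2). \tag{5}$$

Together with $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$, this gives $\|g\|_2\le3^m\|g\|_1$.

### A.1 Dual Certificates

The first lemma is the standard factorization of a lift (Gouveia et al. 2013), with the number of variables recorded. Put

$$\nu(\theta)=3\rho\max_i|\theta^\top\xi_i|.$$

**Lemma 1.** *Suppose a polytope satisfying (3) has a $\rho$-relaxation with $k$ variables and size $N$. There are matrices $X_1,\ldots,X_M\succeq0$ of order at most $N+1$ that average to $I$ and span a space of dimension at most $k+1$, with the following property. Whenever $\beta\ge\nu(\theta)$, there is $Y\succeq0$, depending measurably on $(\theta,\beta)$, such that*

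$$\langle Y,X_i\rangle=\beta-\theta^\top\xi_i\quad(i\in[M]),\qquad\operatorname{tr}Y\le2\beta. \tag{6}$$

*For a linear relaxation, all these matrices can be taken diagonal.*

*Proof.* Choose feasible $y_i$ with $\pi(y_i)=\xi_i$. Restrict (2) to their affine hull, and let $\bar y$ be their average. The kernel of $X(\bar y)$ lies in the kernel of each $X(y_i)$, and hence of $X(y)$ throughout the affine hull. Remove this kernel and apply a congruence so that $X(\bar y)=I$. Append a diagonal entry equal to the constant 1, and put $X_i=X(y_i)$.

By (3), $\sup_K\theta^\top x\le\theta^\top\xi_1+\rho\operatorname{wd}_P(\theta)\le\beta$. Since $\bar y$ is strictly feasible, semidefinite duality gives $Y\succeq0$ with $\langle Y,X(y)\rangle=\beta-\theta^\top\pi(y)$ identically. The appended entry absorbs the difference between $\beta$ and the optimal value.

Averaging over $i$ bounds the trace. Choosing the solution of (6) of least Frobenius norm makes $Y$ measurable. Each step preserves diagonality. □

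### A.2 Low-Degree Squares

Let $\mathsf U_t$ be the Ornstein–Uhlenbeck semigroup,

$$(\mathsf U_tg)(\theta)=\mathbb E_\zeta\,g\big(e^{-t}\theta+\sqrt{1-e^{-2t}}\,\zeta\big),$$

where $\zeta$ is an independent standard Gaussian vector. It multiplies the Hermite component of degree $j$ by $e^{-tj}$.

The idea of approximating certificates by low-degree squares through an entropy bound is due to Lee et al. (2015), whose degree is polynomial in the inverse error. We need a polylogarithmic dependence, and obtain it for the smoothed certificate by repeatedly removing a square and keeping a positive semidefinite remainder. Recursive decompositions into nonnegative pieces play a similar role for linear programs in Kothari et al. (2017).

**Lemma 2.** *Let $Y(\theta)\succeq0$ be a measurable matrix function of order $N$ with $\operatorname{tr}Y\le1$, and let $0<\varepsilon\le1/2$. There is a matrix $R(\theta)$ of polynomials of degree $O(\log(N/\varepsilon)\log^2(1/\varepsilon))$ such that*

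$$\mathbb E\|\mathsf U_1Y-RR^\top\|_{\rm tr}\le\varepsilon.$$

*Proof.* Put

$$r=\lceil\log_2(2/\varepsilon)\rceil,\quad J=\lceil2\log(2N/\varepsilon)\rceil,\quad\tau=\frac1{rJ},\quad L=\Big\lceil\frac1\tau\log\frac{4r}\varepsilon\Big\rceil.$$

Let $\Sigma$ be the set of functions $RR^\top$, where $R$ has $N$ rows and polynomial entries of degree at most $L$. It is closed under addition, by concatenating columns. It is closed under $\mathsf U_t$, by expanding $R(e^{-t}\theta+\sqrt{1-e^{-2t}}\zeta)$ in orthonormal Hermite polynomials of $\zeta$.

*An entropy inequality.* For $Z\succeq0$ with $\operatorname{tr}Z\le1$, let $\Phi(Z)=\mathbb E\operatorname{tr}(Z\log Z)$. The matrix

$$Z'=\mathsf U_\tau Z-(\mathsf U_\tau Z^{1/2})^2$$

is a conditional variance, so $0\preceq Z'\preceq\mathsf U_\tau Z$. We claim that

$$\mathbb E\operatorname{tr}Z'\le\Phi(Z)-\Phi(\mathsf U_\tau Z). \tag{7}$$

Let $A=Z(e^{-\tau}\theta+\sqrt{1-e^{-2\tau}}\zeta)$ and $B=\mathbb E[A\mid\theta]$. Almost surely $\ker B\subseteq\ker A$. The right side of (7) equals

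$$\mathbb E\operatorname{tr}(A\log A-A\log B-A+B).$$

Apply the scalar inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ to every pair of eigenvalues of $A$ and $B$, weighted by the squared inner product of their eigenvectors. This bounds the last display below by $\mathbb E|A^{1/2}-B^{1/2}|^2$. Since $B$ depends only on $\theta$, that quantity is at least

$$\mathbb E\big|A^{1/2}-\mathbb E[A^{1/2}\mid\theta]\big|^2=\mathbb E\operatorname{tr}Z'.$$

This proves (7).

*One round.* Suppose $W\succeq0$, $\operatorname{tr}W\le1$, and $w=\mathbb E\operatorname{tr}W>\varepsilon/2$. All eigenvalues of $\mathsf U_tW$ lie in $[0,1]$, and their mean is $w/N$. By convexity of $x\log x$,

$$-w\log(N/w)\le\Phi(\mathsf U_tW)\le0.$$

Hence for some $0\le j<J$, the function $Z=\mathsf U_{j\tau}W$ satisfies $\Phi(Z)-\Phi(\mathsf U_\tau Z)\le w/2$. With $V=\mathsf U_\tau Z^{1/2}$, inequality (7) gives

$$\mathsf U_{(j+1)\tau}W=V^2+Z',\qquad Z'\succeq0,\quad\operatorname{tr}Z'\le1,\quad\mathbb E\operatorname{tr}Z'\le w/2.$$

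Let $V_0$ be the Hermite truncation of $V$ at degree $L$. Since $\|Z^{1/2}\|_2\le1$, we have $\|V-V_0\|_2\le e^{-\tau L}$ and $\|V_0\|_2\le\|V\|_2\le1$. Thus $V_0^2\in\Sigma$ and $\mathbb E\|V^2-V_0^2\|_{\rm tr}\le2e^{-\tau L}$.

*Iteration.* Start with $W=Y$, and repeat with $Z'$ in place of $W$ until the expected trace is at most $\varepsilon/2$. This takes at most $r$ rounds and total smoothing time at most $rJ\tau=1$. Apply the smoothing of each round also to the squares and errors already removed. At the end, smooth everything until the total time is 1.

Smoothing preserves $\Sigma$ and does not increase $\mathbb E\|\cdot\|_{\rm tr}$. So $\mathsf U_1Y$ is within $\varepsilon/2+2re^{-\tau L}\le\varepsilon$ of a member of $\Sigma$. □

### A.3 Squares That Are Nearly Affine

A nonconstant affine function is not a sum of squares. The next lemma shows that an approximate representation must have a large derivative, whose order can be confined to a short range.

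**Lemma 3.** *Let $r$ be a polynomial map from $\mathbb R^n$ to a Euclidean space, let $f=|r|^2$, and let $\partial$ be differentiation in a fixed unit direction. Suppose $0<c\le1$ and*

$$\mathbb Ef\le1,\qquad|\mathbb E\partial f|\ge c,\qquad|\mathbb E\partial^mf|<\tfrac12\,4^{-d^2}c^{2d}\quad(2\le m\le d).$$

*Then $\|\partial^pr\|_2\ge2^{-p^2}c^p$ for some integer $p$ with $d/2<p\le d$.*

*Proof.* Write $N_q=\|\partial^qr\|_2$, so that $N_0\le1$ and $c\le2N_1$. Let $p$ attain

$$s=\max_{1\le q\le d}\big(2^{q^2}N_q\big)^{1/q}\ge c.$$

Then $N_q\le2^{-q^2}s^q$ for $0\le q\le d$, with equality at $q=p$. It remains to exclude $2p\le d$. In that case $N_{p-j}N_{p+j}\le4^{-j^2}N_p^2$ for $1\le j\le p$, and Leibniz's rule gives

$$\mathbb E\partial^{2p}f\ge\binom{2p}pN_p^2\Big(1-2\sum_{j\ge1}4^{-j^2}\Big)\ge\tfrac12N_p^2\ge\tfrac12\,4^{-d^2}c^{2d}.$$

This contradicts the hypothesis. □

### A.4 Random Tensors and Rank

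Fix $p\le d$. Let $\phi_i$ be obtained from $\xi_i^{\otimes p}$ by setting every entry with a repeated index to zero. Then

$$|\phi_i|\le1,\qquad|\phi_i-\xi_i^{\otimes p}|\le p/\sqrt n. \tag{8}$$

Estimates of the following kind are known for independent columns with moderate tails (Guédon et al. 2017). We prove the version needed here by the usual decoupling argument.

**Lemma 4.** *There is $\kappa=O(\log^{3p+2}M)$ such that, with probability at least $1-M^{-2}$,*

$$\Big\|\sum_{j\in S}\phi_j\phi_j^\top\Big\|_{\rm op}\le\kappa\qquad\text{for all }S\subseteq[M]\text{ with }|S|\le n^p.$$

*Proof.* Put $\lambda=1+\log M$, $B=16\lambda^2$, $q=6B\log M$ and $\beta=e(qp)^{p/2}$. For fixed $v$, the polynomial $\langle\phi_l,v\rangle$ has degree $p$ in the signs of $\xi_l$, and its second moment is at most $p!\,n^{-p}|v|^2$. By (5) and Markov's inequality,

$$\Pr\big(|\langle\phi_l,v\rangle|>\beta n^{-p/2}|v|\big)\le M^{-6B}. \tag{9}$$

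Write $v_x=\sum_jx_j\phi_j$. Let $z\in\{0,\pm1\}^M$ have $s\ge1$ nonzero entries. Call an index $l$ outside its support *large* if the event in (9) holds with $v=v_z$. Conditional on $v_z$, these events are independent. The probability that more than $s/B$ indices are large is therefore at most $(M^{1-6B})^{s/B}\le M^{-5s}$. There are at most $M^{2s}$ choices of $z$. So, with probability at least $1-M^{-2}$, no $z$ has more than $s/B$ large indices. Assume this from now on.

Let $\sigma$ be the maximum of $|v_x|$ over unit vectors $x$ with at most $n^p$ nonzero entries. We must bound $\sigma^2$. Let $z,z'\in\{0,\pm1\}^M$ have disjoint supports of sizes $s\le s'\le n^p$. Treating separately the indices that are large for $z$, we get

$$|\langle v_z,v_{z'}\rangle|\le|v_z|\big(\beta s'n^{-p/2}+\sigma\sqrt{s/B}\big)\le\sigma\big(\beta+\sigma/\sqrt B\big)|z||z'|. \tag{10}$$

Now let $x\in\mathbb R^M$ have sorted absolute entries $x_1^*\ge x_2^*\ge\cdots$, with $x^*_{M+1}=0$. Then $x=\sum_s(x_s^*-x_{s+1}^*)z_s$, where $z_s$ is the sign pattern of its $s$ largest entries. Moreover,

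$$\sum_s(x_s^*-x_{s+1}^*)\sqrt s=\sum_sx_s^*\big(\sqrt s-\sqrt{s-1}\big)\le\sqrt\lambda\,|x|.$$

Thus (10) extends, with an extra factor $\lambda$, to arbitrary vectors with disjoint supports of size at most $n^p$.

Take a unit vector $x$ attaining $\sigma$, and assign its coordinates independently and uniformly to two vectors $x',x''$. Since $|x'||x''|\le1/2$,

$$\sigma^2\le1+4\,\mathbb E\langle v_{x'},v_{x''}\rangle\le1+2\lambda\beta\sigma+\sigma^2/2.$$

Hence $\sigma\le5\lambda\beta$, and we may take $\kappa=25\lambda^2\beta^2$. □

The next lemma varies the familiar bound on rank in terms of trace and Frobenius norm (see Alon 2009). Treating the largest entries separately is what produces the sharp exponent in Theorem 2.

**Lemma 5.** *Let $F$ be an entrywise nonnegative $M\times M$ matrix with diagonal entries at least $\alpha$. Suppose that in each row, any $m$ or fewer entries sum to at most 1. Then*

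$$\operatorname{rank}F\ge\tfrac1{16}\min\{\alpha M,\ \alpha^2m^2\}.$$

*Proof.* Write $F=F'+F''$, where $F'$ keeps the $\min\{m,M\}$ largest entries of each row. The entries of $F''$ are at most $1/m$. At least $M/2$ columns of $F'$ have sum at most 2. Restrict all three matrices to the corresponding principal submatrix.

The row and column sums now give $\|F'\|_{\rm op}\le\sqrt2$, and $|F''|\le M/m$. Let $Q$ be the orthogonal projector onto the column space of the restricted $F$, and let $h$ be its rank. Then

$$\alpha M/2\le\operatorname{tr}F=\operatorname{tr}(QF')+\operatorname{tr}(QF'')\le\sqrt2\,h+\sqrt h\,M/m.$$

One of the last two terms is at least $\alpha M/4$, which gives the claim. □

### A.5 Proof of Theorem 2

Fix a sample for which Lemma 4 holds for every $p\le d$. This has probability at least $1-d/M^2\ge1-1/M$. Given a relaxation as in the theorem, take the matrices $X_i$ from Lemma 1 and put

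$$\ell=\log(MN),\qquad\varepsilon=(MN)^{-2d-4},\qquad\beta=3\rho\sqrt{2\log(2M/\varepsilon)}.$$

Then $\beta=O(\rho\sqrt\ell)$ and $\Pr(\nu(\theta)>\beta)\le\varepsilon$.

*Step 1: low-degree certificates.* When $\nu(\theta)\le\beta$, let $Y(\theta)$ be the matrix in (6) divided by $2\beta$. Otherwise let $Y(\theta)=0$. Then $\operatorname{tr}Y\le1$, and Cauchy–Schwarz gives

$$\Big\|\langle Y,X_i\rangle-\Big(\frac12-\frac{\theta^\top\xi_i}{2\beta}\Big)\Big\|_1\le\sqrt\varepsilon.$$

Lemma 2 supplies $R$ of degree at most $L$, where $1\le L=O(\ell^3)$. Define

$$r_i=X_i^{1/2}R,\qquad f_i=|r_i|^2=\langle RR^\top,X_i\rangle,\qquad g_i=f_i-\Big(\frac12-\frac{\theta^\top\xi_i}{2e\beta}\Big).$$

Since $X_i\preceq MI$ and $\mathsf U_1$ is a contraction on $L^1$, we have $\|g_i\|_1\le M\varepsilon+\sqrt\varepsilon\le2\sqrt\varepsilon$.

*Step 2: a large derivative.* Let $\partial_i$ be differentiation in direction $\xi_i$. Gaussian integration by parts gives

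$$\mathbb E\partial_i^mg_i=\mathbb E\big[g_i\,\mathrm{He}_m(\theta^\top\xi_i)\big],$$

where $\mathrm{He}_m$ is the monic Hermite polynomial. As $g_i$ has degree at most $2L$, interpolation and (5) give

$$\|g_i\|_{2L/(2L-1)}\le\|g_i\|_1^{1-1/L}\|g_i\|_2^{1/L}\le9\|g_i\|_1,\qquad\|\mathrm{He}_m\|_{2L}\le(2L)^{m/2}\sqrt{m!}.$$

By Hölder's inequality,

$$|\mathbb E\partial_i^mg_i|=O\big(\ell^{3d/2}(MN)^{-d-2}\big)\qquad(0\le m\le d). \tag{11}$$

Put $c=1/(6\beta)$. Since $\rho^2\le n\le M$, we have $c^{2d}=\Omega((M\ell)^{-d})$. The bound in (11) is therefore $o(c^{2d})$ as $n\to\infty$, uniformly in $M$, $N$ and $\rho$. Because $2e<6$, Lemma 3 applies to every $r_i$ once $n$ is large. So there are an integer $p$ with $d/2<p\le d$ and a set $\mathcal I$ of at least $M/d$ indices such that

$$\|\partial_i^pr_i\|_2\ge2^{-p^2}c^p\qquad(i\in\mathcal I). \tag{12}$$

*Step 3: a matrix of small rank.* Let $G_i$ be the Gram matrix, in Gaussian $L^2$, of the $n^p$ ordered partial derivatives of $r_i$ of order $p$. Define

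$$F_{ij}=\phi_j^\top G_i\phi_j\ge0\qquad(i,j\in\mathcal I).$$

Each entry of $G_i$ has the form $\mathbb E\operatorname{tr}(R'^\top X_iR'')$, where $R'$ and $R''$ are derivatives of $R$. Thus $G_i$ is a fixed linear function of $X_i$, and

$$\operatorname{rank}F\le k+1. \tag{13}$$

*Step 4: the rank is large.* A polynomial map $g$ of degree at most $L$ satisfies $\mathbb E|\nabla g|^2\le L\,\mathbb E|g|^2$, as its Hermite expansion shows. Hence $\operatorname{tr}G_i\le L^p$. By Lemma 4, any $n^p$ or fewer entries in a row of $F$ sum to at most $\kappa L^p$.

For the diagonal, (8) and (12) give

$$\sqrt{F_{ii}}\ge2^{-p^2}c^p-\frac{pL^{p/2}}{\sqrt n}\ge2^{-p^2-1}c^p.$$

The last inequality follows from $\rho^{2d}\ell^C\le n$ when $C$ is large enough.

Apply Lemma 5 to $F/(\kappa L^p)$ with $m=n^p$. We may take $\alpha=\rho^{-2p}\ell^{-C'}$, with $C'$ depending only on $d$. Together with (13), this yields

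$$k+1\ge\frac{\ell^{-2C'}}{16d}\min\left\{\frac M{\rho^{2p}},\ \Big(\frac n{\rho^2}\Big)^{2p}\right\}.$$

Finally, $p\le d$, $2p\ge d^+$ and $1\le\rho^2\le n$. The theorem follows for sufficiently large $C$. □

### A.6 Proof of Theorem 3

The proof combines Maurey's sampling method with a union bound. It uses two published results.

* *Sparsification* (Batson et al. 2012). Suppose a positive definite $M\times M$ matrix $S$ is a nonnegative combination of finitely many matrices $zz^\top$. Then some nonnegative combination $S'$ of at most $4M$ of them satisfies $S\preceq S'\preceq9S$.
* *The Hanson–Wright inequality* (Rudelson and Vershynin 2013). There is an absolute $c_0>0$ such that, for a vector $\zeta$ of independent uniform signs and a symmetric matrix $B$,
$$\Pr\big(|\zeta^\top B\zeta-\operatorname{tr}B|>t\big)\le2\exp\big(-c_0\min\{t^2/|B|^2,\ t/\|B\|_{\rm op}\}\big).$$

*Step 1: a property of the sample.* Let $A$ have rows $\xi_i^\top$, and put $q=\lfloor c_1n/\log M\rfloor$ for a small absolute constant $c_1$. If the constant $c$ in the theorem is small enough, its hypothesis can hold only when $n$ is large and $1\le q\le M$.

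Let $\mathcal H$ consist of the matrices

$$H=I+\sum_{t=1}^{4M}\alpha_tz_tz_t^\top,$$

where each $z_t\in\mathbb Z_+^M$ has coordinate sum $q$, and each $\alpha_t\in[0,9]$ is a multiple of $1/(4Mq^2)$. There are $e^{O(Mq\log M)}$ such matrices.

For fixed $H$, the quantity $\operatorname{tr}(A^\top H^{-1}A)$ is a quadratic form in $Mn$ signs with mean $\operatorname{tr}H^{-1}$. Its matrix has operator norm at most $1/n$ and squared Frobenius norm at most $M/n$. It therefore deviates from its mean by more than $M/44$ with probability $e^{-\Omega(Mn)}$. For small $c_1$, a union bound shows that, with probability at least $1-1/M$,

$$H\in\mathcal H\ \text{ and }\ \operatorname{tr}H^{-1}\ge M/22\quad\Longrightarrow\quad\operatorname{tr}(A^\top H^{-1}A)\ge M/44. \tag{14}$$

Fix a sample with this property.

*Step 2: the matrix of a relaxation.* Suppose a linear relaxation has $k+1\le M/2$. Apply Lemma 1 with $\beta=\nu(\theta)$. For each diagonal position $s$, the vector $u_s=((X_i)_{ss}/M)_{i\in[M]}$ is a probability vector. These vectors span a space of dimension at most $M/2$, and

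$$M\sum_sY_{ss}(\theta)\,u_s=\nu(\theta)\mathbf 1-A\theta. \tag{15}$$

Put $\omega=\mathbb E\nu$, $w_s=M\,\mathbb EY_{ss}/\omega$ and $U=\sum_sw_su_su_s^\top$. Taking expectations in (15) gives $\sum_sw_su_s=\mathbf 1$. Thus $U$ is symmetric and doubly stochastic, so $U\preceq I$.

Let $z_s$ count the outcomes of $q$ independent draws from $u_s$. Then

$$S:=\frac1q\sum_sw_s\,\mathbb E\,z_sz_s^\top=(q-1)U+I,\qquad qU\preceq S\preceq qI.$$

Sparsify $S$. The resulting weights are at most 9, because $|z|^2\ge q$ for each vector used. Rounding them up to multiples of $1/(4Mq^2)$ adds at most $I$. Adding one more $I$ gives $H\in\mathcal H$ with

$$qU\preceq H\preceq11I+9(q-1)U.$$

Every unit vector $x\in\ker U$ has $x^\top H^{-1}x\ge1/(x^\top Hx)\ge1/11$. Since $\dim\ker U\ge M/2$, implication (14) gives

$$\Xi:=\operatorname{tr}(A^\top H^{-1}A)\ge M/44.$$

*Step 3: an upper bound on $\Xi$.* Put $b_s=A^\top H^{-1}u_s$. From $qU\preceq H$ we get $\sum_sw_s|b_s|^2\le\Xi/q$. Multiply (15) on the left by $\theta^\top A^\top H^{-1}$ and take expectations. Since $\nu$ is even,

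$$\Xi=-M\,\mathbb E\sum_sY_{ss}\,\theta^\top b_s.$$

Cauchy–Schwarz and $\operatorname{tr}Y\le2\nu$ now give

$$\Xi^2\le\frac{M\omega\,\Xi}q\ \mathbb E\Big[2\nu(\theta)\max_{s:\,b_s\ne0}\frac{(\theta^\top b_s)^2}{|b_s|^2}\Big].$$

The usual bounds for maxima of Gaussians show that $\omega\le\|\nu\|_2=O(\rho\sqrt{\log M})$, and that the maximum in the display has $L^2$ norm $O(\log 2N)$. Therefore

$$M/44\le\Xi=O\big(M\rho^2\log^3(MN)/n\big).$$

This contradicts $\rho^2\log^3(MN)\le cn$ when $c$ is small enough. □
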